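# The Price of the Loss Trick in Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured prediction estimator of Ciliberto, Rudi and Rosasco is analyzed through a Hilbert space embedding of the loss, but it runs on loss evaluations alone. We ask what is lost by not knowing the embedding, and answer for smooth, strongly convex losses on the unit ball of $\mathbb R^D$. Given the kernel of the embedding, a polynomial-time algorithm attains excess risk $n^{-1/2}$ in every dimension. This is minimax optimal and improves the known rate $n^{-1/4}$. Given only polynomially many loss evaluations, the optimal rate is $\min\{1,\sqrt{D/n}\}$. For deterministic labels and larger budgets $T$, up to exponential in $D$, it is $\min\{1,\sqrt{D/(n\log T)}\}$. All rates are up to logarithmic factors. The lower bound is unconditional and holds for losses arbitrarily close to least squares. If injective one-way functions exist, a gap remains even when the learner has the code of the loss.

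## 1 Introduction

Ciliberto, Rudi and Rosasco [1] showed that many structured losses are bilinear in suitable Hilbert space features. From this they derived an estimator that computes kernel ridge weights and minimizes a weighted sum of losses. Its excess risk is $O(n^{-1/4})$, with no explicit dependence on the size of the output space. The features appear only in the analysis. By analogy with the kernel trick, the authors called this the *loss trick*.

The kernel trick loses nothing, since ridge regression can be solved in polynomial time from kernel evaluations. For the loss trick this is less clear. Ridge weights can be negative, so the final minimization can be non-convex even for a convex loss. The theory in [1] assumes an exact minimizer, while the ranking and robust estimation experiments use an approximation algorithm and a local solver. This suggests a question: *can an efficient learner that only evaluates the loss do as well as one that knows the embedding?*

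We study losses that are smooth and strongly convex in the prediction, so that minimizing any positive combination of them is easy. Even here the answer is negative. Up to logarithms, the loss trick multiplies the sample size by exactly the dimension of the output space. A single new algorithm is nearly optimal both with and without the embedding.

Sec. 2 defines the problem. Sec. 3 derives the algorithm, and Sec. 4 states the upper and lower bounds. Sec. 5 discusses earlier work and Sec. 6 lists open questions. All proofs are in the Appendix.

## 2 Structured Prediction with a Budget

Let $\mathcal Y$ be the closed unit ball of $\mathbb R^D$ and $\Delta:\mathcal Y\times\mathcal Y\to\mathbb R$ a loss. A learner receives $n$ independent examples $(x_i,y_i)$ from a distribution $\rho$ on $\mathcal X\times\mathcal Y$ and an independent test input $x\sim\rho_{\mathcal X}$. It returns $\hat f(x)\in\mathcal Y$. Its *excess risk* is
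$$\mathbb E\Big[F_x(\hat f(x))-\min_{\mathcal Y}F_x\Big],\qquad F_x(z)=\int\Delta(z,y)\,d\rho(y|x),$$
where the expectation includes the sample and any internal randomness.

The learner knows an input kernel $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$ with $\|\varphi\|\le1$. The estimator of [1] is
$$\hat f(x)\in\operatorname*{argmin}_{z\in\mathcal Y}\sum_{i=1}^n\alpha^\nu_i(x)\Delta(z,y_i),\qquad \alpha^\nu(x)=(\mathbf K+\nu I)^{-1}\mathbf K_x,\tag{Alg. 1}$$
where $\mathbf K_{ij}=k(x_i,x_j)$, $(\mathbf K_x)_i=k(x,x_i)$, and $\nu=n\lambda$ is the unnormalized ridge parameter.

**Notation and Assumptions.** The space $\mathcal X$ is Polish, Hilbert spaces are separable, and all maps are measurable. Derivatives of $\Delta$ are taken in its first argument.

**Assumption 1.** *There are continuous maps $\zeta,\psi:\mathcal Y\to\mathcal H$ into a Hilbert space, both bounded by $A$, and an operator $G$ with $\|G\|_{HS}\le A$, such that*
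$$\Delta(z,y)=\langle\zeta(z),\psi(y)\rangle,\qquad g^*(x):=\int\psi(y)\,d\rho(y|x)=G\varphi(x).$$

This is the hypothesis of the generalization bound in [1], with the constants measured in the two-map form of [2]. In the notation of [1], $\zeta=V^*\psi$. It implies $F_x=\langle\zeta(\cdot),g^*(x)\rangle$.

**Assumption 2.** *The derivatives $\nabla\Delta$ and $\nabla^2\Delta$ are continuous, with $\mu I\preceq\nabla^2\Delta\preceq\beta I$ and $\|\nabla\Delta\|\le2\beta$.*

Fix $A\ge4$ and $0<\mu<1<\beta$. Constants $c,C>0$ depend only on these three numbers. Let $\mathcal P_D$ be the class of problems $(k,\Delta,\rho)$, together with their embeddings, that satisfy both assumptions. Let $\mathcal P_D^0$ be the subclass in which $y$ is a function of $x$. The following baseline is essentially known [1–3].

**Proposition 1.** *With $\nu=\sqrt n$, Alg. 1 has excess risk at most $Cn^{-1/4}$ on $\mathcal P_D$. With $\nu=1$, it has excess risk at most $Cn^{-1/2}$ on $\mathcal P_D^0$.*

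**Access to the Loss.** We distinguish two kinds of queries, at points chosen by the learner.

- A *loss call* returns $\Delta(z,y)$ and $\nabla\Delta(z,y)$.
- An *output-kernel call* returns $\langle\zeta(z),\zeta(z')\rangle$.

A *loss-only learner with budget $T$* makes at most $T$ adaptive loss calls, counting training and one prediction together, and no output-kernel calls. Its other computations are unrestricted. Running times of our algorithms refer to real arithmetic, with sampling and eigendecomposition available at polynomial cost.

## 3 Multilevel Smoothing and Derivation

Assumption 1 controls the values of $F_x$, whereas an optimization method needs its gradients. We begin with what the ridge weights provide.

**Lemma 2.** *For a sample of size $n$ and $\nu\ge1$, put $b_\nu=\sum_i\alpha_i^\nu(x)g^*(x_i)-g^*(x)$. Then*
$$\|\alpha^\nu(x)\|^2\le\frac1{4\nu},\qquad \mathbb E\|b_\nu\|^2\le\frac{A^2\nu}{n}.$$

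The bias $\langle\zeta(\cdot),b_\nu\rangle$ is therefore uniformly small, but its gradient need not be. Averaging over an isotropic neighborhood of radius $r$ turns a bound on values into a bound on gradients, at the cost of a factor $\sqrt D/r$. The next lemma shows that a neighborhood shaped to fit $\zeta$ costs only $1/r$, and that it can be found efficiently.

**Lemma 3 (Smoothers).** *Let $d\in\{1,D\}$. Given $z\in\mathcal Y$ and $r\in(0,1]$, a randomized polynomial-time procedure returns a sampler for a distribution $\pi$ on $\{z'\in\mathcal Y:\|z'-z\|\le2r\}$ with the following property. There is a linear operator $B_\pi:\mathcal H\to\mathbb R^D$ such that*
$$\int\nabla f\,d\pi=\frac1rB_\pi g\quad\text{whenever }f=\langle\zeta(\cdot),g\rangle\text{ is }C^1,\qquad \mathbb E\|B_\pi\|^2\le100A^2d.$$
*The version $d=D$ makes no calls. The version $d=1$ makes at most $D^4$ output-kernel calls.*

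A single radius is wasteful. A large one distorts the gradient, and a small one amplifies the ridge bias. However, gradients of the loss at radii $r$ and $2r$ differ by only $O(r)$. Their difference has little noise, so it can be regressed with a small ridge. We estimate these differences separately and add them.

**Our Algorithm (Alg. 2).** Choose a version $d$ of the smoother, and put
$$\Lambda=\log(e+n/d),\qquad N=\lceil3\beta\Lambda/\mu\rceil,\qquad n_0=\lfloor n/N\rfloor.$$
If $n_0<d$, return $0$. Otherwise let $L$ be the largest integer with $16^L\le n_0/d$, and set $r_j=2^{-j}$ and $\nu_j=4^{L-j}$ for $0\le j\le L$. Form $N$ disjoint batches of size $n_0$. Starting from $z=0$, do the following for each batch, and return the final $z$.

1. For each $j$, obtain $\pi_j$ from Lemma 3 at $(z,r_j)$.
2. For each example $i$ in the batch, draw independent points $Z_{ij}\sim\pi_j$. Set $\Gamma_{ij}=\nabla\Delta(Z_{ij},y_i)$ and $\Gamma_{i,-1}=0$.
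3. Using ridge weights computed from this batch, and the projection $\Pi_{\mathcal Y}$ onto $\mathcal Y$, set
$$\hat\nabla=\sum_{j=0}^L\sum_i\alpha_i^{\nu_j}(x)\,(\Gamma_{ij}-\Gamma_{i,j-1}),\qquad z\leftarrow\Pi_{\mathcal Y}\Big(z-\frac{\hat\nabla}{2\beta}\Big).$$

## 4 Statistical and Computational Analysis

**Theorem 4 (Upper Bounds).** *Alg. 2 runs in polynomial time, makes at most $Cn\Lambda$ loss calls, and has excess risk at most*
$$C\sqrt{\frac dn}\,\log^{5/2}\Big(e+\frac nd\Big)$$
*on $\mathcal P_D$. Here $d=D$ with loss calls only, and $d=1$ with output-kernel calls.*

The lower bound allows two stronger kinds of calls. A *local call* at $(z,y)$ may return anything determined by $\Delta$ on arbitrarily small neighborhoods of that point. A *barycenter call* takes at most $T$ labels and positive weights, and returns the exact minimizer of the weighted loss.

**Theorem 5 (Lower Bounds).**

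*(a) Let $2\le n\le T\le e^{D/128}$. Every learner that accesses the loss through at most $T$ local or barycenter calls has excess risk at least*
$$\frac{c}{\log^2n}\,\min\Big\{1,\sqrt{\frac{D}{n\log T}}\Big\}$$
*on some problem in $\mathcal P_D^0$. The loss of this problem satisfies $\frac\mu2\|z-y\|^2\le\Delta(z,y)\le\frac\beta2\|z-y\|^2$.*

*(b) Every learner has excess risk at least $cn^{-1/2}$ on some problem in $\mathcal P_D$, even if it knows $\Delta$, $\zeta$ and $\psi$.*

If $T>e^{D/128}$, part (b) gives the bound of part (a) on $\mathcal P_D$. Thus, up to logarithms in $n$ and $D$, the minimax rates on $\mathcal P_D$ are as follows.

| Access | Excess risk | Samples for accuracy $\varepsilon$ |
|---|---|---|
| Embedding known, unlimited time | $n^{-1/2}$ | $1/\varepsilon^2$ |
| Loss and output kernel, polynomial time | $n^{-1/2}$ | $1/\varepsilon^2$ |
| Loss only, polynomial time | $\min\{1,\sqrt{D/n}\}$ | $D/\varepsilon^2$ |

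The last column applies once $\varepsilon$ is below an inverse polylogarithm of $D$. One may take $\mu=0.99$ and $\beta=1.01$, so the gap already occurs for losses within one percent of least squares, both in value and in Hessian.

**Remark 1 (Decoding Alg. 1).** Let $n$ be large with $n\le D/\log D$, and let $\nu=1$. Minimizing the objective of Alg. 1 to accuracy $\varepsilon$ gives excess risk at most $Cn^{-1/2}+\varepsilon$ on $\mathcal P_D^0$. By Theorem 5, accuracy $c/\log^2n$ therefore requires at least $e^{D/n}$ calls in the worst case.

For deterministic labels, the dependence on $T$ in Theorem 5 is also correct.

**Theorem 6 (Trading Calls for Samples).** *Let $n,D\ge2$ and $C(nD)^4\le T\le e^D$. Some loss-only learner with budget $T$ has excess risk at most $C\min\{1,\sqrt{D/(n\log T)}\}$ on $\mathcal P_D^0$.*

On their common range, Theorems 5 and 6 differ by a factor $O(\log^2n)$. Saving a factor $s$ in samples thus takes a number of calls exponential in $s$, up to logarithms.

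One might hope to extract an embedding from a program that computes the loss. Under a standard assumption, this fails too.

**Theorem 7 (Explicit Losses).** *Suppose there is an injective one-way function secure against polynomial-size circuits, and fix $\epsilon>0$. There is a sequence of sizes $D\to\infty$ and $D^{1/2-\epsilon}\le n\le D$, each with a random problem in $\mathcal P_D^0$, such that:*

1. *The problem comes with a polynomial-length string from which $k$, $\Delta$ and $\nabla\Delta$ can be evaluated exactly, in polynomial time, on rational arguments.*
2. *Every randomized polynomial-time Turing machine given this string has average excess risk at least $c/\log^2n$ for all sufficiently large sizes.*

On the same problems, Alg. 1 has excess risk $O(n^{-1/2})$. Finally, the sufficiency of $n\gg d$ does not depend on curvature.

**Proposition 8 (Convex Losses).** *Keep Assumption 1, and assume only that $\Delta$ is convex in its first argument with a continuous gradient bounded by $2\beta$. Then excess risk $C(d/n)^{1/8}$ is attainable in polynomial time, with $d$ as in Theorem 4.*

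## 5 Connection with Previous Work

**Rates for Alg. 1.** The rate $n^{-1/4}$ is proved in [1, 2]. Faster rates are known under additional source and capacity conditions [2], and for finite outputs under margin conditions [4, 5]. Seo, Kim and Kim [6] obtain fast rates for kernel Fréchet regression from curvature. They impose source and noise conditions on normalized differences of the loss, and assume that an approximate minimizer is available. Theorem 4 needs no source condition beyond Assumption 1, and it includes the minimization. Lemma 2 is the leave-one-out argument of Mourtada and Rosasco [3]. Theorem 5(b) is a standard regression lower bound.

**Negative Weights.** Bertsimas and Koduri [7] use the same weights in contextual optimization. They note that negative weights destroy convexity and suggest clipping them; see also [8]. A clipped estimator makes one barycenter call, so Theorem 5 applies to it.

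**Approximately Convex Optimization.** Minimizing a convex function from uniformly perturbed values is studied in [9–11]. Like the lower bounds in [10–12], ours hides a random direction. In [10, 11], however, the adversary may corrupt the oracle. Here every call is exact, every function that can be called is well conditioned, and the whole family must obey one Hilbert–Schmidt bound. The multiscale construction of Appendix C meets these constraints.

**Smoothing and Multilevel Methods.** Randomized smoothing is classical [12]. The telescoping estimator follows multilevel Monte Carlo [13], and level-dependent ridge parameters appear in operator learning [14]. The smoother adapted to the embedding appears to be new. We compute it by online gradient ascent [15].

**Computational Sample Complexity.** Decatur, Goldreich and Ron [16] used cryptography and codes to separate efficient from unrestricted sample complexity. Hiding a secret that nearby queries can recover is related to [17]. Theorem 7 places such a secret inside a strongly convex loss.

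## 6 Conclusions and Future Work

For smooth, strongly convex losses, the embedding of [1] is a computational resource. Access to its kernel is worth a factor $D$ in sample size, up to logarithms.

Our lower bounds are worst-case over losses and bounded input kernels, and the hard losses are built for the purpose. We do not know whether a commonly used loss shows the same gap. Three other questions remain: the exact logarithmic factors, the extension of Theorem 6 to noisy labels, and the optimal exponent in Proposition 8.

# Appendix

Appendix A treats the ridge weights and the smoothers. Appendix B proves the upper bounds, and Appendix C the lower bounds.

We use one standard inequality for projected gradient steps [15]. If $a_{t+1}$ is the projection of $a_t+\gamma g_t$ onto a closed convex set, then every $a$ in that set satisfies
$$\sum_t\langle g_t,a-a_t\rangle\le\frac{\|a-a_1\|^2}{2\gamma}+\frac\gamma2\sum_t\|g_t\|^2.\tag{1}$$

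## A Ridge Weights and Smoothers

**Proof of Lemma 2.** Let $S=\sum_i\varphi(x_i)\otimes\varphi(x_i)$ and $u=(S+\nu)^{-1}\varphi(x)$. Then $\alpha_i^\nu(x)=\langle\varphi(x_i),u\rangle$ and $b_\nu=-\nu Gu$. Since $t/(t+\nu)^2\le1/(4\nu)$ for $t\ge0$, we have $\|\alpha^\nu(x)\|^2=\langle u,Su\rangle\le1/(4\nu)$.

Let $S'=S+\varphi(x)\otimes\varphi(x)$. The Sherman–Morrison formula gives
$$u=(1+\langle\varphi(x),u\rangle)(S'+\nu)^{-1}\varphi(x),$$
and the scalar factor lies in $[1,2]$. The $n+1$ inputs are exchangeable, so
$$\mathbb E\|b_\nu\|^2\le\frac{4\nu^2}{n+1}\,\mathbb E\operatorname{Tr}\big(GS'(S'+\nu)^{-2}G^*\big)\le\frac{A^2\nu}{n+1}.\qquad\square$$

**Proof of Proposition 1.** The objective of Alg. 1 is $\hat F=\langle\zeta(\cdot),\hat g\rangle$, where $\hat g=\sum_i\alpha_i^\nu(x)\psi(y_i)$. Its minimizer has conditional excess risk at most $2\|\hat F-F_x\|_\infty\le2A\|\hat g-g^*(x)\|$. By Lemma 2 and the conditional independence of the labels,
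$$\mathbb E\|\hat g-g^*(x)\|^2\le\frac{A^2\nu}{n}+\frac{A^2}{4\nu}.$$
The second term is absent on $\mathcal P_D^0$. $\square$

**Proof of Lemma 3.** Let $\xi_1,\dots,\xi_D$ be independent with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. The negative logarithmic derivative of this density is $\tau(t)=4t/(1-t^2)$. It satisfies $\mathbb E\tau(\xi_i)=0$ and $\mathbb E\tau(\xi_i)^2=10$.

Let $\Sigma$ be positive definite with trace one, and fix an eigendecomposition $\Sigma=\sum_is_ie_ie_i^\top$. Define
$$Z=(1-r)z+r\sum_i\sqrt{s_i}\,\xi_ie_i,\qquad W=\sum_i\frac{\tau(\xi_i)}{\sqrt{s_i}}\,e_i,\qquad B_\Sigma g=\mathbb E\big[\langle\zeta(Z),g\rangle W\big].$$
Then $Z\in\mathcal Y$ and $\|Z-z\|\le2r$. Let $\pi_\Sigma$ be the law of $Z$. Integration by parts in each $\xi_i$ gives $\mathbb E\nabla f(Z)=r^{-1}\mathbb E[f(Z)W]$ for $f\in C^1$. This is the required identity for $\pi_\Sigma$ and $B_\Sigma$.

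The variables $\tau(\xi_i)/\sqrt{10}$ are orthonormal, so Bessel's inequality gives
$$\operatorname{Tr}(\Sigma B_\Sigma B_\Sigma^*)=\sum_i\big\|\mathbb E[\tau(\xi_i)\zeta(Z)]\big\|^2\le10A^2.\tag{2}$$

*The version $d=D$.* Take $\Sigma=I/D$. By (2), $\|B_\Sigma\|^2\le10A^2D$.

*The version $d=1$.* We move $\Sigma$ toward the directions in which $B_\Sigma$ is large. Let
$$\mathcal S=\{\Sigma:\ \Sigma\succeq I/(2D),\ \operatorname{Tr}\Sigma=1\},$$
with the Frobenius inner product. Put $R=D^4$, $\Theta=20A^2D^2$, $\gamma=1/(\Theta\sqrt R)$ and $\Sigma_1=I/D$. For $t=1,\dots,R$, draw two independent pairs $(Z,W)$ and $(Z',W')$ using $\Sigma_t$, and set
$$\hat Q_t=\tfrac12\langle\zeta(Z),\zeta(Z')\rangle\,(WW'^\top+W'W^\top),\qquad\Sigma_{t+1}=\Pi_{\mathcal S}(\Sigma_t+\gamma\hat Q_t).$$
Each round makes one output-kernel call. Return $\pi=R^{-1}\sum_t\pi_{\Sigma_t}$. The required identity holds with $B_\pi=R^{-1}\sum_tB_{\Sigma_t}$.

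Given the past, $\hat Q_t$ has mean $Q_t=B_{\Sigma_t}B_{\Sigma_t}^*$. Its second moment is at most $\Theta^2$, because $\mathbb E\|W\|^2\le20D^2$. Inequality (1), inequality (2) and the orthogonality of martingale differences give, respectively,
$$\mathbb E\max_{\Sigma\in\mathcal S}\sum_t\langle\hat Q_t,\Sigma-\Sigma_t\rangle\le\Theta\sqrt R,\qquad \mathbb E\langle\hat Q_t,\Sigma_t\rangle\le10A^2,\qquad \mathbb E\Big\|\sum_t(Q_t-\hat Q_t)\Big\|_F\le\Theta\sqrt R.$$
The first bound uses $\|\Sigma-\Sigma_1\|_F\le1$. Since also $\|\Sigma\|_F\le1$ on $\mathcal S$, the average $\bar Q=R^{-1}\sum_tQ_t$ satisfies
$$\mathbb E\max_{\Sigma\in\mathcal S}\langle\bar Q,\Sigma\rangle\le10A^2+2\Theta/\sqrt R=50A^2.$$
For each unit vector $e$, the matrix $I/(2D)+ee^\top/2$ lies in $\mathcal S$. As $\bar Q\succeq0$, it follows that $\mathbb E\|\bar Q\|\le100A^2$. Finally, $\|B_\pi^*e\|^2\le\langle e,\bar Qe\rangle$ by convexity, so $\|B_\pi\|^2\le\|\bar Q\|$. $\square$

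## B Upper Bounds

We first record a standard bound for descent with inexact gradients.

**Lemma 9.** *Under Assumption 2, let $z_0=0$ and $z_{t+1}=\Pi_{\mathcal Y}(z_t-\hat\nabla_t/(2\beta))$. If $\mathbb E\|\hat\nabla_t-\nabla F_x(z_t)\|^2\le\varepsilon$ for all $t<N$, then $z_N$ has excess risk at most $2\beta e^{-N\mu/(3\beta)}+3\varepsilon/\mu$.*

*Proof.* Write $F=F_x$ and $e_t=\hat\nabla_t-\nabla F(z_t)$. The point $z_{t+1}$ minimizes $\langle\hat\nabla_t,z-z_t\rangle+\beta\|z-z_t\|^2$ over $\mathcal Y$. Smoothness and two applications of Young's inequality give, for every $z\in\mathcal Y$,
$$\begin{aligned}F(z_{t+1})&\le F(z_t)+\langle\hat\nabla_t,z_{t+1}-z_t\rangle+\beta\|z_{t+1}-z_t\|^2+\frac{\|e_t\|^2}{2\beta}\\&\le F(z_t)+\langle\nabla F(z_t),z-z_t\rangle+\frac{3\beta}2\|z-z_t\|^2+\frac{\|e_t\|^2}{\beta}.\end{aligned}$$
Let $z^*$ minimize $F$, and take $z=z_t+\frac\mu{3\beta}(z^*-z_t)$. Strong convexity yields
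$$F(z_{t+1})-F(z^*)\le\Big(1-\frac\mu{3\beta}\Big)\big(F(z_t)-F(z^*)\big)+\frac{\|e_t\|^2}\beta.$$
Take expectations and iterate, using $F(0)-F(z^*)\le2\beta$. $\square$

**Proof of Theorem 4.** Each example is used in at most $L+1\le C\Lambda$ loss calls. The remaining work is polynomial by Lemma 3. If $n_0<d$, then $d\Lambda/n\ge c$ and the bound is trivial. Assume $n_0\ge d$.

Consider one step. Condition on $x$, the current point $z$, the smoothers $\pi_j$ and the inputs of the current batch. Put $R_j=B_{\pi_j}/r_j$ and $R_{-1}=0$. The vectors $(\Gamma_{ij})_j$ are conditionally independent across $i$, and $\Gamma_{ij}$ has conditional mean
$$\int\nabla F_{x_i}\,d\pi_j=R_jg^*(x_i).$$
Hence level $j$ of $\hat\nabla$ equals $(R_j-R_{j-1})(g^*(x)+b_{\nu_j})+\Xi_j$, where $\Xi_j$ is conditionally centered. Summing over $j$,
$$\hat\nabla=R_Lg^*(x)+\sum_{j=0}^L(R_j-R_{j-1})b_{\nu_j}+\sum_{j=0}^L\Xi_j.$$

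*Smoothing error.* The first term is $\int\nabla F_x\,d\pi_L$, which is within $2\beta2^{-L}$ of $\nabla F_x(z)$.

*Bias.* Given $x$ and $z$, the smoothers are independent of the current batch, and the bound of Lemma 3 holds for every $z$. By Lemma 2,
$$\mathbb E\|(R_j-R_{j-1})b_{\nu_j}\|^2\le\frac{Cd}{r_j^2}\cdot\frac{\nu_j}{n_0}=\frac{Cd\,4^L}{n_0}\le C4^{-L}.$$

*Noise.* We have $\|\Gamma_{ij}-\Gamma_{i,j-1}\|\le6\beta r_j$. For $j\ge1$ this follows from $\|Z_{ij}-Z_{i,j-1}\|\le6r_j$, and for $j=0$ from the gradient bound. By Lemma 2,
$$\mathbb E\|\Xi_j\|^2\le\frac{36\beta^2r_j^2}{4\nu_j}=9\beta^24^{-L}.$$

We also have $4^{-L}\le4\sqrt{d/n_0}$ and $n_0\ge n/(2N)$. The triangle inequality in $L^2$ now gives
$$\mathbb E\|\hat\nabla-\nabla F_x(z)\|^2\le C(L+1)^24^{-L}\le C\Lambda^{5/2}\sqrt{d/n}.$$
Apply Lemma 9, noting that $e^{-N\mu/(3\beta)}\le d/n\le\sqrt{d/n}$. $\square$

**Proof of Theorem 6.** Let $\hat F$ be the objective of Alg. 1 with $\nu=1$, and put $b=\|\hat F-F_x\|_\infty$. The proof of Proposition 1 gives $\mathbb Eb^2\le A^4/n$. Set $s=\lceil\frac14\log T\rceil$, so that $\log D\le s\le D$, and set $r=(D/(sn))^{1/4}$. If $r>1$, return $0$. Otherwise proceed as follows.

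Split the coordinates into $\lceil D/s\rceil$ blocks of size at most $s$. In each block take a $\frac12$-net of the unit sphere with at most $5^s$ points. The union $\mathcal N$ of these nets has at most $D5^s\le e^{3s}$ points. By considering the block of largest norm,
$$\|g\|^2\le\frac{8D}s\max_{u\in\mathcal N}\langle g,u\rangle^2\qquad\text{for all }g\in\mathbb R^D.\tag{3}$$

To estimate $\nabla F_x(z)$, apply a fresh uniformly random orthogonal map to $\mathcal N$. This preserves (3). Put $z'=(1-r)z$, and let $\hat\nabla$ minimize over $g$ the quantity
$$\max_{u\in\mathcal N}\Big|\frac{\hat F(z'+ru)-\hat F(z'-ru)}{2r}-\langle g,u\rangle\Big|.$$
The function
$$q(u)=\frac{F_x(z'+ru)-F_x(z'-ru)}{2r}-\langle\nabla F_x(z'),u\rangle$$
is odd and $\beta r$-Lipschitz on the unit ball. For $u$ uniform on the sphere, Lévy's inequality [18] gives $\mathbb P(|q(u)|>t)\le2e^{-cDt^2/r^2}$. A union bound and integration give $\mathbb E\max_{\mathcal N}q^2\le Cr^2s/D$.

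The choice $g=\nabla F_x(z')$ has residual at most $b/r+\max_{\mathcal N}|q|$, so $\hat\nabla$ does too. By (3) and $\|z'-z\|\le r$,
$$\mathbb E\|\hat\nabla-\nabla F_x(z)\|^2\le C\Big(\frac D{snr^2}+r^2\Big)\le C\sqrt{\frac D{sn}}.$$
The same sample can be used at every step, because $b$ is a uniform bound. Apply Lemma 9 with $N=\lceil3(\beta/\mu)\log n\rceil$. The number of loss calls is
$$2nN|\mathcal N|\le C(nD)^2T^{0.41}\le CT^{0.91}.$$
This is at most $T$ when the constant in the hypothesis is large enough. $\square$

**Proof of Proposition 8.** We may assume $\varepsilon=(d/n)^{1/8}\le1$. Use $N=\lfloor\varepsilon^{-2}\rfloor$ batches of size $n_0=\lfloor n/N\rfloor\ge d\varepsilon^{-6}/2$. At step $t$, take a smoother $\pi$ at $(z_t,\varepsilon)$ and draw independent points $Z_i\sim\pi$. On a fresh batch, compute $\hat\nabla_t=\sum_i\alpha_i^\nu(x)\nabla\Delta(Z_i,y_i)$ with $\nu=\varepsilon^{-2}$.

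Put $\bar g_t=\int\nabla F_x\,d\pi$. The bias and noise calculations in Theorem 4 give
$$\mathbb E\|\hat\nabla_t-\bar g_t\|^2\le C\Big(\frac{d\nu}{\varepsilon^2n_0}+\frac1\nu\Big)\le C\varepsilon^2.$$
Let $z^*$ minimize $F_x$. Averaging the convexity inequality over $\pi$ gives
$$F_x(z_t)-F_x(z^*)\le\langle\bar g_t,z_t-z^*\rangle+8\beta\varepsilon.$$
Take projected descent steps of size $\varepsilon$ from $0$, and return the average iterate. By (1) and convexity, its excess risk is at most $C\varepsilon$. $\square$

## C Lower Bounds

We give each input its own hidden direction. Under least squares, the resulting regression function would have a large Hilbert–Schmidt norm, because it contains a large identity matrix. We split the linear part of the loss into dyadic scales. At scale $2^{-j}$, we replace the identity by a matrix of rank about $4^j$ whose off-diagonal entries are at most $2^{-j}$. This keeps both the Hessian and the Hilbert–Schmidt norm under control. The exact identity is affordable at the finest scale, and there it hides each direction from all the other labels.

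### C.1 A Family of Losses

Fix integers $2\le p<D$ and $0\le J\le p/2$, and let $M=2^p$. Write points of $\mathbb R^D$ as $z=(v,w)\in\mathbb R^p\times\mathbb R^{D-p}$. Let $v_1,\dots,v_M$ enumerate $\{-2,2\}^p$, and let $u_1,\dots,u_M\in\mathbb R^{D-p}$ be arbitrary unit vectors.

**Nearly orthogonal vectors.** For $0\le j<J$, put $d_j=4p4^j$. Fix $a_1^j,\dots,a_M^j\in\{\pm d_j^{-1/2}\}^{d_j}$ with
$$|\langle a_l^j,a_m^j\rangle|\le2^{-j}\qquad(l\ne m).\tag{4}$$
Such vectors exist, since by Hoeffding's inequality random signs fail with probability at most $4^pe^{-2p}<1$. For $j=J$, let $(a_l^J)_l$ be the standard basis of $\mathbb R^M$.

**Dyadic pieces.** Fix an even $C^2$ function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is a polynomial with rational coefficients on $[1,2]$. Put $\theta_0=1$, $\theta_j(t)=\theta(2^jt)$ for $1\le j\le J$, and $\theta_{J+1}=0$. Define
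$$\sigma_j(t)=t\,\big(\theta_j(t)-\theta_{j+1}(t)\big),\qquad0\le j\le J.$$
On $[-2,2]$ these functions have the following properties, with absolute constants.

- (i) $\sum_j\sigma_j(t)=t$, and each $t$ lies in at most three of their supports.
- (ii) $|\sigma_j|\le2^{1-j}$, $|\sigma_j'|\le C$ and $|\sigma_j''|\le C2^j$.
- (iii) For $j<J$, $\sigma_j$ vanishes on $[-2^{-J},2^{-J}]$.

**The loss.** Let $\chi_m(z)=\theta(\|z-(v_m,0)\|^2)$. These functions are supported in disjoint balls of radius $\sqrt2$. Define
$$H_l(z)=\sum_{m=1}^M\chi_m(z)\sum_{j=0}^J\langle a_m^j,a_l^j\rangle\,\sigma_j(\langle u_m,w\rangle).\tag{5}$$
Regard the inner sum as a function of $t=\langle u_m,w\rangle$, and note that $|t|\le\sqrt2$ on the support of $\chi_m$. For $m=l$ the sum equals $t$. For $m\ne l$, its value and first two derivatives are bounded by an absolute constant, by (4), (i) and (ii). The gradient and Hessian of $\chi_m$ have absolutely bounded norms as well. Hence $\|\nabla^2H_l\|\le C_0$ in operator norm, for an absolute constant $C_0$.

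Let $\eta$ be the largest integer power of two with $\eta\le\frac12$ and $C_0\eta\le\min\{1-\mu,\beta-1\}$. Let $h$ be an integer power of two with
$$\frac{2^J}{64p^2\sqrt M}\le h^2\le\frac{2^J}{16p^2\sqrt M}.\tag{6}$$
In particular $h\le1/(4p)$, so the labels $y^l=h(v_l,\eta u_l)$ lie in $\mathcal Y$. Put
$$\omega_l(y)=\theta\Big(\frac{32\|y-y^l\|^2}{\eta^2h^2}\Big),\qquad P_l(z)=\eta h\langle u_l,w\rangle-\eta h^2H_l(z/h),$$
and define
$$\Delta(z,y)=\tfrac12\|z-y\|^2+\sum_{l=1}^M\omega_l(y)P_l(z).\tag{7}$$
The functions $\omega_l$ are supported in disjoint balls of radius $\eta h/4$.

**The distribution and kernel.** The input is uniform on $\mathcal X=\{1,\dots,M\}$, and input $l$ has label $y^l$. The kernel is given by the unit vectors
$$\varphi(l)=\frac1{\sqrt3}\Big(1,\ \frac{v_l}{2\sqrt p},\ \Big(\frac{a_l^j}{\sqrt{J+1}}\Big)_{j=0}^J\Big).$$
It does not depend on $u_1,\dots,u_M$.

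**Lemma 10.** *For every choice of $u_1,\dots,u_M$, this problem lies in $\mathcal P_D^0$, and $\frac\mu2\|z-y\|^2\le\Delta(z,y)\le\frac\beta2\|z-y\|^2$.*

*Proof.* We have $\|\nabla^2P_l\|\le C_0\eta$, which gives the Hessian bounds.

If $\|z/h-(v_l,0)\|\le1$, then $H_l(z/h)=\langle u_l,w\rangle/h$, so $P_l(z)=0$. Every $y$ in the support of $\omega_l$ satisfies $\|y/h-(v_l,0)\|\le5\eta/4<1$. Thus $\Delta(y,y)=0$ and $\nabla\Delta(y,y)=0$ for all $y$. The quadratic bounds and $\|\nabla\Delta\|\le2\beta$ follow.

Put $\bar y=y-\sum_l\omega_l(y)(0,\eta hu_l)$. Expanding (7) gives $\Delta(z,y)=\langle\zeta(z),\psi(y)\rangle$ with
$$\zeta(z)=\Big(\tfrac12\|z\|^2,\ 1,\ -z,\ \Big(-2^j\sum_m\chi_m(z/h)\,\sigma_j\big(\langle u_m,w\rangle/h\big)\,a_m^j\Big)_{j=0}^J\Big),$$
$$\psi(y)=\Big(1,\ \tfrac12\|y\|^2,\ \bar y,\ \Big(\eta h^22^{-j}\sum_l\omega_l(y)\,a_l^j\Big)_{j=0}^J\Big).$$
At any $z$, at most one $m$ and three values of $j$ contribute. By (ii), $\|\zeta\|^2\le\frac94+12<16$. Also $\|\psi\|^2\le\frac54+4+2<16$.

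Finally,
$$\psi(y^l)=\Big(1,\ \tfrac12\|y^l\|^2,\ (hv_l,0),\ (\eta h^22^{-j}a_l^j)_{j=0}^J\Big),$$
and $\|y^l\|$ does not depend on $l$. Hence $\psi(y^l)=G\varphi(l)$ for an operator $G$ that rescales the blocks of $\varphi$. By (6) and $J+1\le p$,
$$\tfrac13\|G\|_{HS}^2\le\tfrac54+4p^2h^2+(J+1)h^4\big(4pJ+4^{-J}M\big)\le2.\qquad\square$$

Say that a point $(v,w)$ *exposes* $m$ if $w\ne0$ and $|\langle u_m,w\rangle|\ge2^{-J-1}\|w\|$. For $I\subseteq\mathcal X$, define $\Delta^I$ by restricting the sum over $m$ in (5) and the sum over $l$ in (7) to $I$. This loss depends only on $(u_l)_{l\in I}$. It obeys the same Hessian bounds as $\Delta$.

**Lemma 11.** *A point that does not expose $m$ has distance at least $\frac{\sqrt3}2\eta h$ from $y^m$. If neither $z$ nor $y$ exposes an index outside $I$, then $\Delta=\Delta^I$ near $(z,y)$.*

*Proof.* Suppose $(v,w)$ does not expose $m$. Either $w=0$, or the cosine between $w$ and $u_m$ has absolute value below $\frac12$. In both cases $\|w-\eta hu_m\|\ge\frac{\sqrt3}2\eta h$.

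Now let $m\notin I$. By the first claim, $\omega_m$ vanishes near $y$. For $l\in I$, the $m$-th term of $H_l(\cdot/h)$ involves only scales $j<J$, because $\langle a_m^J,a_l^J\rangle=0$. Write $z=(v,w)$. If $\|w\|>\sqrt2h$, then $\chi_m(\cdot/h)$ vanishes near $z$. Otherwise
$$|\langle u_m,w\rangle|/h\le\sqrt2\cdot2^{-J-1}<2^{-J},$$
and the term vanishes near $z$ by (iii). $\square$

### C.2 Proof of Theorem 5

**Part (a).** Take $p=\lceil\log_2(2n)\rceil$. Then $2n\le M<4n$ and $p\le5\log n\le D/2$. Let $J\ge0$ be the largest integer with
$$4^J\le\min\Big\{M,\ \frac D{128\log T}\Big\}.$$
Draw $u_1,\dots,u_M$ independently and uniformly from the unit sphere.

With probability at least $\frac12$, the test input $m$ is absent from the sample. Condition on such inputs, on $(u_l)_{l\ne m}$ and on the learner's randomness. The sample is now fixed, while $u_m$ is still uniform.

Let $I=\mathcal X\setminus\{m\}$, and run the learner with its calls answered according to $\Delta^I$. List every point submitted in a call, every returned barycenter, and the prediction. The list has at most $T(T+1)+1\le2T^2$ points and does not depend on $u_m$.

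For $u$ uniform on the sphere of $\mathbb R^{D-p}$ and a fixed unit vector $e$, we have $\mathbb P(|\langle u,e\rangle|\ge t)\le2e^{-(D-p)t^2/2}$ [18]. Each listed point therefore exposes $m$ with probability at most
$$2\exp(-D4^{-J}/16)\le2T^{-8}.$$
With probability at least $1-4T^{-6}\ge\frac12$, none does.

On this event, the run with $\Delta$ coincides with the run with $\Delta^I$, by induction over the calls. For a local call this is Lemma 11. For a barycenter call, the two weighted objectives agree near the point returned under $\Delta^I$. That point is then a local minimizer over $\mathcal Y$ under $\Delta$, and hence the unique minimizer by strong convexity.

Thus, with overall probability at least $\frac14$, the prediction does not expose $m$. By Lemmas 10 and 11, its loss is then at least $3\mu\eta^2h^2/8$. The loss is nonnegative and the optimal risk is zero. By (6) and the choice of $J$, the excess risk averaged over $u_1,\dots,u_M$ is at least
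$$ch^2\ge\frac c{\log^2n}\min\Big\{1,\sqrt{\frac D{n\log T}}\Big\}.$$
Some choice of the vectors attains this bound.

**Part (b).** Use $\Delta(z,y)=\frac12\|z-y\|^2$, with $\zeta(z)=(\frac12\|z\|^2,1,-z)$ and $\psi(y)=(1,\frac12\|y\|^2,y)$. Let $M=\lceil\sqrt n\rceil$ and $s=1/(2\sqrt M)$. The input is uniform on $\{1,\dots,M\}$, with $\varphi(l)=(1,e_l)/\sqrt2$. Given input $l$, the label is $\pm e_1$ with mean $s\varepsilon_le_1$, where the $\varepsilon_l$ are independent random signs. Then $\|G\|_{HS}^2\le3$, so the problem is in $\mathcal P_D$.

Flipping one sign changes the law of the sample by Kullback–Leibler divergence
$$\frac nM\,s\log\frac{1+s}{1-s}\le\frac{4ns^2}M\le1.$$
By Pinsker's inequality, the sign of the first coordinate of $\hat f(x)$ differs from $\varepsilon_x$ with probability at least $(1-2^{-1/2})/2$. Each such error costs at least $s^2/2\ge cn^{-1/2}$. $\square$

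### C.3 Proof of Theorem 7

We use soft-decision list decoding of Reed–Solomon codes [19, 20] in the following form.

> Let $1\le\kappa<q$. Given a nonzero array of nonnegative rationals $(w_{a,b})_{a,b\in\mathbb F_q}$, one can list in polynomial time all polynomials $P$ over $\mathbb F_q$ of degree at most $\kappa$ with $\sum_aw_{a,P(a)}\ge\sqrt\kappa\,\|w\|_2+\|w\|_\infty$.

**The problems.** Let $\Phi$ be the injective one-way function on $\{0,1\}^\kappa$, and fix a large integer $t$. Put
$$J=\lceil t\log_2\kappa\rceil,\qquad p=2J,\qquad M=4^J,\qquad n=M/2.$$
Let $q$ be the least power of four with $q\ge16\kappa M$, and let $D=p+q^2$. All these sizes are polynomial in $\kappa$, and $n\le D\le Cn^{2+1/t}$. Hence $n\ge D^{1/2-\epsilon}$ for large $t$ and $\kappa$.

Draw independent uniform secrets $S_1,\dots,S_M\in\{0,1\}^\kappa$. View each as the coefficient vector of a polynomial over $\mathbb F_q$. Apply the construction of C.1 with
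$$u_l=q^{-1/2}\sum_{a\in\mathbb F_q}e_{(a,S_l(a))}\in\mathbb R^{q^2}.$$
The public string contains the numerical parameters, the fixed signs defining the vectors $a_l^j$, and $\Phi(S_1),\dots,\Phi(S_M)$. The kernel is rational and can be read off from this string. The labels are rational as well.

**An exposing point reveals the secret.** Suppose a rational point $(v,w)$ exposes $m$. Then
$$\Big|\sum_aw_{a,S_m(a)}\Big|\ge\sqrt q\,2^{-J-1}\|w\|\ge2\sqrt\kappa\,\|w\|.$$
So $S_m$ appears in the list decoded from the positive part of $w$ or of $-w$. Since $\Phi$ is injective, comparison with $\Phi(S_m)$ identifies it.

**Evaluating the loss.** Given rational $(z,y)$, decode both points in this way. Let $I$ be the set of indices whose secrets are found. It contains every exposed index, so $\Delta=\Delta^I$ near $(z,y)$ by Lemma 11. The formula for $\Delta^I$ uses only the recovered secrets. It has polynomial size and is piecewise polynomial of bounded degree, with rational coefficients. Its value and gradient can therefore be computed exactly in polynomial time.

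**Hardness.** Fix a polynomial-time learner. Let $E$ be the event that the test input $m$ is absent from the sample and the prediction exposes $m$.

We build an inverter for $\Phi$. Given $\Phi(S)$, it draws the training inputs and $m$, and stops if $m$ occurs in the sample. Otherwise it draws the other secrets, uses $\Phi(S)$ in place of $\Phi(S_m)$, and runs the learner. It can produce every training label without knowing $S$. It then decodes the prediction, and recovers $S$ with probability at least $\mathbb P(E)$. With the fixed signs as advice, this is a polynomial-size randomized circuit. Hence $\mathbb P(E)\to0$.

The test input is absent from the sample with probability at least $\frac12$. So, for large $\kappa$, the prediction fails to expose $m$ with probability at least $\frac14$. By Lemmas 10 and 11, the average excess risk is at least $ch^2$. Since $2^J=\sqrt M$, inequality (6) gives $h^2\ge1/(64p^2)\ge c/\log^2n$. $\square$
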